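\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\underline{proof.} }

\begin{document}
\title{On Estimators Dominating Least Squares under All Independent Finite Variance Errors, for Irreducible Designs of Rank at Least Three with Small Leverages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear model with fixed design and $p\ge3$ parameters is studied when the errors are only known to be independent, with zero mean and finite variances. It is proved that, if the variances are equal and the leverages are below an absolute constant, one explicit estimator has strictly smaller mean square error than least squares for every parameter vector, every positive noise level and all error distributions. The variances can also be arbitrary and unknown, provided that the design does not split into separate regressions and the leverages are below a constant depending on a spectral gap of the design. The results hold in finite samples and for any condition number. For equal variances, many parameters and small leverages, a simpler dominating estimator attains nearly the full James--Stein reduction of the prediction error, uniformly in the parameters and in the error distributions. It is also shown that domination is impossible for merely uncorrelated errors, and that the conditions on the dimension, the leverages and the splitting cannot be omitted.
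\end{abstract}

\section*{Introduction}

Least squares is commonly used when little is known about the measuring errors. Let us consider the real model
\begin{equation}\label{model}
d=V\xi+\epsilon,\qquad V\in\R^{n\times p},\quad \mathrm{rank}(V)=p,\quad \xi\in\R^p,
\end{equation}
where $V$ is fixed and possibly ill-conditioned, and $\epsilon$ has zero mean and finite second moments. With a prime for transposition, the least squares estimator is $\xi_{LS}=(V'V)^{-1}V'd$. Its mean square error is $MSE_{LS}=E|\xi_{LS}-\xi|^2$, and we denote its prediction error by $s^2=E|V(\xi_{LS}-\xi)|^2$.

Barone and Lari \cite{BL} looked for estimators dominating $\xi_{LS}$ under such second order hypotheses. They represent the noise by random coefficients in a fixed basis and estimate these together with $\xi$ by $l_1$ minimization. Their improvement requires the noise variance to exceed a threshold which depends on the unknown $\xi$. One would like to have an estimator which is better for all $\xi$ and all noise levels, and still needs no knowledge of the noise distribution.

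For Gaussian noise and $p\ge3$, improvement for all $\xi$ is Stein's phenomenon \cite{St,JS}, which persists for ill-conditioned designs \cite{Be,BE,Tan}. Its known extensions use additional information. This can be the noise law itself \cite{Br}, its moments up to order four \cite{Sh}, or conditions on its Stein kernel or zero bias transform in high dimension \cite{FGRS}. Asymptotic versions are given in \cite{Ha}. A single estimator works for all spherically symmetric noises \cite{CFR,BS}, but these have independent components only in the Gaussian case. In the opposite direction, sample means are admissible in nonparametric models \cite{MGV}.

There are three obstacles to a result for unknown independent errors. First, under skewness the estimated variance is correlated with $\xi_{LS}$ (cf.\ \cite{USC}). This adds to the risk of the James--Stein rule a term of order $|\xi|^{-1}$ and of either sign, while the gain is of order $|\xi|^{-2}$. Second, finite variance gives no uniform central limit theorem, so a few errors can be dominant however large $n$ is. Third, unequal variances can make the covariance of $\xi_{LS}$ almost of rank one or two, where shrinkage gives nothing.

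We show that all three can be overcome. Let $h$ be the largest leverage, i.e.\ the largest diagonal element of $V(V'V)^{-1}V'$. Smallness of $h$ is Huber's condition for approximate normality of least squares \cite{Hu}. For $p\ge3$, independent errors of equal variance and $h$ below an absolute constant, we construct an estimator $\xi_D$ such that
\begin{equation}\label{main}
MSE_{LS}-E|\xi_D-\xi|^2\ \ge\ \frac{c}{c_1^2}\,\frac{s^4}{|V\xi|^2+s^2}
\end{equation}
for all $\xi$ and all error distributions with $s>0$. Here $c>0$ is absolute and $c_1$ is the largest singular value of $V$. If $V$ does not split into separate regressions, (\ref{main}) holds for arbitrary unknown variances, with $c$ and the bound on $h$ depending on a spectral gap of $V$. To our knowledge no finite sample domination of least squares was known for either class of errors.

In section one the estimators are defined. In section two the residuals are replaced by the true errors in the computation of the risk. In section three domination is proved, first for many parameters and then in general. In section four the role of the hypotheses is examined.

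\section{Closed form of the estimators}

Until section four the $\epsilon_i$ are independent with zero mean and variances $\sigma_i^2\in[0,\infty)$, and $s>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert--Schmidt norm and $\|\cdot\|_{op}$ for the operator norm. A fraction with zero numerator is zero. Zero rows of $V$ are discarded.

Let $w_1',\dots,w_n'$ be the rows of $W=V(V'V)^{-1/2}$, so that $\sum w_iw_i'=I_p$. Put
$$H=WW',\quad P=I_n-H,\quad h_i=H_{ii}=|w_i|^2,\quad h=\max_ih_i,\quad u_i=w_i/|w_i|.$$
The parameter becomes $\theta=(V'V)^{1/2}\xi$, with $|\theta|=|V\xi|$. The data become
$$x=W'd=\theta+\delta,\qquad r=Pd=P\epsilon,$$
where $\delta=\sum\epsilon_iw_i$ has covariance $\Sigma=\sum\sigma_i^2w_iw_i'$ and $s^2=\tr\Sigma$. The gain of a square integrable correction $g\in\R^p$ is
$$\cG(g)=E[2\delta'g-|g|^2].$$
The following device, familiar from \cite{Be}, takes care of the conditioning.

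\begin{prop}\label{p1}
The estimator $\xi_{LS}-(V'V)^{-1/2}g$ has prediction error $s^2-\cG(g)$. The estimator
$$\xi_D=\xi_{LS}-c_1^{-2}(V'V)^{1/2}g$$
has mean square error at most $MSE_{LS}-c_1^{-2}\cG(g)$.
\end{prop}
\pf The first error is $E|\delta-g|^2$. Since $\xi_{LS}-\xi=(V'V)^{-1/2}\delta$, the second is $MSE_{LS}-2c_1^{-2}E[\delta'g]+c_1^{-4}E|Vg|^2$, and $|Vg|\le c_1|g|$. $\Box$

Skewness is removed by the next lemma, a cubic analogue of the linear system used in \cite{Rao} for unbiased estimation of variances.

\begin{lem}\label{l1}
If $h\le1/6$, the system
$$\sum_jH_{ij}P_{ij}^2\,v_j=\Big(\sum_jP_{ij}^2h_j\Big)w_i,\qquad i=1,\dots,n,$$
has a unique solution $v_1,\dots,v_n\in\R^p$, and $|v_j-w_j|\le2h|w_j|$. The matrix
$$\tilde M=\sum_jr_j^2\,(h_jI_p-w_jv_j')$$
satisfies $w_i'\tilde M=0$ when $\epsilon$ is the $i$-th coordinate vector $e_i$.
\end{lem}
\pf In the unknowns $y_j=v_j-w_j$ the system reads
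$$h_i(1-h_i)^2y_i+\sum_{j\ne i}H_{ij}^3y_j=\sum_{j\ne i}H_{ij}^2(h_jI_p-w_jw_j')w_i .$$
Let $\|y\|_*=\max_j|y_j|/|w_j|$. We have $\sum_jH_{ij}^2=h_i$ and $|H_{ij}||w_j|\le h|w_i|$. Hence the two sums have norms at most $hh_i|w_i|\,\|y\|_*$ and $hh_i|w_i|$. By contraction there is a unique solution, and $\|y\|_*\le h/((1-h)^2-h)\le2h$. For $\epsilon=e_i$ we have $r_j=P_{ij}$, so the last claim is the $i$-th equation. $\Box$

For any family $z=(z_1,\dots,z_n)$ of vectors of $\R^p$ let
$$a_j=|z_j|,\quad m_k=\sum a_j^k,\quad \tau=m_2,\quad S=\sum z_jz_j',\quad M=\tau I_p-S,\quad F=\sum a_j^2z_j .$$
We notice that $m_4\le\tau^2$, $m_3\le\sqrt{\tau m_4}$, $\|S\|\le\tau$ and $\|M\|_{op}\le\tau$. For $R>1$ define
\begin{equation}\label{G}
G(x,z)=\int_1^R\sum_j\frac{a_j^2z_j\,dk}{|x|^2+k(\tau+a_j^2)}
=\sum_j\frac{a_j^2z_j}{\tau+a_j^2}\log\frac{|x|^2+R(\tau+a_j^2)}{|x|^2+\tau+a_j^2}.
\end{equation}
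A hat denotes evaluation at the observable family $\hat z_j=r_jw_j$. Thus $\hat S$ is White's covariance estimator \cite{Wh}. Finally, let $U$ be the observable linear map
$$U[N]=\sum_j(u_j'Nu_j)\,r_jw_j,\qquad N\in\R^{p\times p}.$$
Our corrections are constant multiples of
\begin{align}
\hat g_A&=\frac{\tilde Mx+\hat F}{\max(|x|^2,\hat\tau)},\label{gA}\\
\hat g_B&=\frac{\tilde Mx}{|x|^2+K^2\hat\tau}+\frac{U[\hat S]}{|x|^2+K^2\hat\tau+\|U\|^2}+\beta\,G(x,\hat z),\label{gB}
\end{align}
where $K\ge3$ and $\beta>0$. Both are continuous and scale equivariant functions of $d$. The three terms of (\ref{gB}) answer the three obstacles. The first is a James--Stein correction protected against skewness. The second is a damped step of weighted least squares with estimated weights. The third reduces the influence of large residuals.

\section{From the residuals to the errors}

From now on $z_j=\epsilon_jw_j$. We denote by $g_A,g_B$ the unobservable corrections obtained from (\ref{gA}), (\ref{gB}) by removing the hats and replacing $\tilde M$ by $M$. The map $U$ is left unchanged. We put
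$$D=\max(|x|^2,\tau),\ K=1\quad\mbox{in case A},\qquad D=|x|^2+K^2\tau\quad\mbox{in case B}.$$

The subscript $-i$ means that $\epsilon_i$ is set to zero. As $g_{-i}$ is independent of $\epsilon_i$,
\begin{equation}\label{id}
E[\delta'g]=E[\cL g],\qquad \cL g=\sum_iz_i'(g-g_{-i}).
\end{equation}
This is the usual leave-one-out identity of Stein's method (see e.g.\ \cite{GR}). All terms are integrable because $g_A$ and $g_B$ are $O(\sqrt\tau)$. The reason for using $M$ is the identity
\begin{equation}\label{null}
z_i'M=z_i'M_{-i}.
\end{equation}

The function $\sqrt D$ is a norm of $(x,z)$ and is at least $\sqrt\tau\ge a_i$. Replacing $x$ by $x_{-i}$ at fixed $\tau$ therefore changes $D$ by a factor at most $4$. As $D$ and $\tau/D$ are nondecreasing in $\tau$, we get
\begin{equation}\label{loo}
D_{-i}\le4D,\qquad \frac{\tau_{-i}}{D_{-i}}\le\frac{4\tau}{D},\qquad
\Big|\frac1D-\frac1{D_{-i}}\Big|\le\frac{3(K+1)a_i}{\sqrt D\,D_{-i}} .
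\end{equation}

We can write $U=\sum\epsilon_iU_i$ with
\begin{equation}\label{Ui}
U_i[N]=(u_i'Nu_i)w_i-\sum_jH_{ij}(u_j'Nu_j)w_j .
\end{equation}
The second map has squared norm $\sum_{j,k}H_{ij}H_{ik}H_{jk}(u_j'u_k)^2$. This is at most $\sum_jH_{ij}^2=h_i$, because the matrix $(P_{jk}(u_j'u_k)^2)$ is positive semidefinite by Schur's product theorem. Hence $\|\epsilon_iU_i\|\le2a_i$. The quantity
$$Z=Z(\epsilon)=(\tau+|\delta|^2+\|U\|^2)^{1/2}$$
is thus a Euclidean norm of $\epsilon$ with
$$Z(\epsilon_ie_i)^2\le6a_i^2,\qquad Z_{-i}\le4Z,\qquad E[Z^2]\le6s^2,\qquad E[Z_{-i}^2]\le6s^2 .$$
Since $|x-\theta|\le Z$, we also have
\begin{equation}\label{cmp}
D\le2(|\theta|^2+K^2Z^2),\qquad \frac\tau D\le\frac{6Z^2}{|\theta|^2+K^2Z^2}.
\end{equation}
All gains and losses will be compared with
$$J=E[\tau^2/D],\qquad J_4=E[m_4/D].$$
The letter $C$ denotes constants which can change from line to line. They never depend on $n$, $p$, $V$, $\xi$ or the noise.

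\begin{lem}\label{l2}
Let $\varphi(v)=v^2/(|\theta|^2+K^2v)$ and $0<\mu\le1$. With an absolute constant $C$,

(a) $E[\tau Z^2/D]+E\varphi(Z^2)+\varphi(s^2)\le CJ$;

(b) $E[\tau y/D]\le C\big(\mu J+\mu^{-1}E\varphi(y)\big)$ for every random variable $y\ge0$;

(c) $E\big[\tau\,\|S-\tau\Sigma/s^2\|/D\big]\le C(\mu J+\mu^{-3}J_4)$.
\end{lem}
\pf Let $\phi(t)$ be $\varphi(t)$ or $\varphi(t^2)$. It is convex and increasing, and $\phi(kt)\le(1+k^4)\phi(t)$. Let $X_i$ be independent vectors of a Euclidean space with $\sum EX_i=0$. We use symmetrization by independent random signs, and then the bound $E_\pm\|\sum\pm X_i\|^4\le3(\sum\|X_i\|^2)^2$. This gives
\begin{equation}\label{sym}
E\phi\Big(\Big\|\sum X_i\Big\|\Big)\le E\phi\Big(2\Big\|\sum\pm X_i\Big\|\Big)\le49\,E\phi\Big(\Big(\sum\|X_i\|^2\Big)^{1/2}\Big).
\end{equation}

(a) By (\ref{sym}) for the norm $Z$ we have $E\varphi(Z^2)\le CE\varphi(\tau)<\infty$. By (\ref{cmp}),
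$$\varphi(\tau)\le\frac{\tau Z^2}{|\theta|^2+K^2Z^2}\le\sqrt{2\tau^2/D}\,\sqrt{\varphi(Z^2)} .$$
The Cauchy--Schwarz inequality now gives $E\varphi(Z^2)\le CJ$. Moreover $\tau Z^2/D\le6\varphi(Z^2)$, and $\varphi(s^2)\le E\varphi(\tau)$ by Jensen's inequality.

(b) Separating the cases $y\le\mu v$ and $y>\mu v$ shows that
$$\frac{yv}{|\theta|^2+K^2v}\le\mu\varphi(v)+\mu^{-1}\varphi(y).$$
Take $v=Z^2$ and use (\ref{cmp}) and (a).

(c) Apply (\ref{sym}) to $X_i=z_iz_i'-a_i^2\Sigma/s^2$, whose norm is at most $2a_i^2$. For $y=\|S-\tau\Sigma/s^2\|$ we get $E\varphi(y)\le CE\varphi(\sqrt{m_4})$. Separating the cases $\sqrt{m_4}\le\mu^2Z^2$ and $\sqrt{m_4}>\mu^2Z^2$ gives
$$\varphi(\sqrt{m_4})\le\mu^2\varphi(Z^2)+2\mu^{-2}m_4/D .$$
The claim follows from (a) and (b). $\Box$

\begin{lem}\label{l3}
Let $h\le1/6$. In both cases A and B,
$$E|\hat g|^2\le CJ,\qquad \big|E[\delta'(\hat g-g)]\big|+E\big||\hat g|^2-|g|^2\big|\le C\sqrt h\,J .$$
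The constant is absolute in case A and depends only on $K,R,\beta$ in case B.
\end{lem}
\pf Put $\Theta=|\theta|^2+Z^2$, so that $E[Z^4/\Theta]\le CJ$. As $r_j=\epsilon_j-w_j'\delta$,
$$\sum_j|\hat z_j-z_j|^2=\sum_jh_j(w_j'\delta)^2\le hZ^2,\qquad \hat\tau\le2Z^2 .$$
By Lemma \ref{l1}, $\|\tilde M-\hat M\|_{op}\le2h\hat\tau$. Hence $\Xi=\tilde M-M$ satisfies $\|\Xi\|_{op}\le C\sqrt hZ^2$. Moreover $|g|\le C\tau/\sqrt D$ and $|\hat g|\le C\hat\tau/\hat D^{1/2}$, so
\begin{equation}\label{size}
|g|+|\hat g|\le CZ^2/\sqrt\Theta .
\end{equation}
This proves the first bound. We claim that
\begin{equation}\label{diff}
\hat g-g=\Xi\theta/\Theta+O(\sqrt h\,Z^3/\Theta).
\end{equation}

Regard $g-Mx/D$ as a function of $z$, with $x$ and $U$ fixed. Direct differentiation bounds its derivative by $Cv/(|x|^2+v)$, where $v=\tau+\|U\|^2$. On the segment from $z$ to $\hat z$ this is at most $CZ^2/\Theta$. So this part of $g$ contributes only to the remainder in (\ref{diff}).

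It remains to consider $\tilde Mx/\hat D-Mx/D$. The function $Mx/D$ is Lipschitz in $z$, uniformly in $x$. So this difference and $\Xi\theta/\Theta$ are both $O(\sqrt hZ)$, which is enough when $|\theta|\le2Z$. When $|\theta|>2Z$ we write the difference as $\Xi x/\hat D+Mx(1/\hat D-1/D)$ and use
$$x/\hat D=\theta/\Theta+O(Z/\Theta),\qquad 1/\hat D-1/D=O(\sqrt hZ^2/\Theta^2).$$
This proves (\ref{diff}).

By (\ref{size}) and (\ref{diff}), $\big||\hat g|^2-|g|^2\big|\le C\sqrt hZ^4/\Theta$. The remainder in (\ref{diff}) multiplied by $\delta$ has the same bound. It is therefore enough to bound $E[\delta'\Xi\theta/\Theta]$ for $\theta\ne0$.

The expression $\delta'\Xi\theta/|\theta|$ is a cubic form in $\epsilon$, bounded by $C\sqrt hZ^3$. By polarization it equals $T(\epsilon,\epsilon,\epsilon)$, where $T$ is symmetric and trilinear, with norm at most $C\sqrt h$ relative to $Z$. By Lemma \ref{l1} and (\ref{null}), $T(e_i,e_i,e_i)=0$. Collecting monomials gives $T(\epsilon,\epsilon,\epsilon)=\sum\epsilon_i\pi_i$ with
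$$\pi_i=T(e_i,\epsilon_{-i},\epsilon_{-i})+2\sum_{j\ne i}\epsilon_j^2\,T(e_i,e_j,e_j).$$
Here $\pi_i$ is independent of $\epsilon_i$ and $|\epsilon_i\pi_i|\le C\sqrt h\,a_iZ_{-i}^2$. Therefore
$$E[\delta'\Xi\theta/\Theta]=|\theta|\sum_iE\Big[\epsilon_i\pi_i\Big(\frac1\Theta-\frac1{\Theta_{-i}}\Big)\Big].$$
Now $|\Theta-\Theta_{-i}|\le Ca_iZ$ and $|\theta|Z_{-i}^2/\Theta_{-i}\le Z_{-i}/2\le2Z$. The absolute value of the last display is thus at most $C\sqrt h\,E[\tau Z^2/\Theta]\le C\sqrt hJ$. $\Box$

\section{Conditions on $V$, $p$ and the variances}

We begin with the simpler case in which the error of least squares is spread over many directions. Let $q=s^2/\|\Sigma\|_{op}$. For equal variances $q=p$.

\begin{teo}\label{t1}
There is an absolute constant $C_*\ge1$ with the following property. If $0<\eta<1/6$ and $\sqrt h+q^{-1/4}\le\eta/C_*$, then for every $\xi$ and all independent zero mean errors with finite variances and $s>0$,
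$$\cG\big((1-\eta)\hat g_A\big)\ge(1-6\eta)\,\frac{s^4}{|V\xi|^2+s^2}.$$
\end{teo}
\pf Write $g=g_A$ and $\theta=|\theta|\theta_0$ with $|\theta_0|=1$. Define
$$o_i^2=\sum_{j\ne i}(z_i'z_j)^2,\qquad \omega_i^2=o_i^2+(z_i'\delta_{-i})^2+Z_{-i}^2(z_i'\theta_0)^2,\qquad \omega^2=\sum\omega_i^2 .$$
By independence $E\omega^2\le8s^4/q$. Hence $E\varphi(\omega)\le\min(E\omega,E\omega^2/|\theta|^2)\le Cq^{-1/2}\varphi(s^2)$. Lemma \ref{l2} with $\mu=q^{-1/4}$ gives
\begin{equation}\label{om}
E[\tau\omega/D]\le Cq^{-1/4}J .
\end{equation}

The Cauchy--Schwarz inequality gives $|z_i'S_{-i}x_{-i}|\le o_i\sqrt{\tau_{-i}}\,|x_{-i}|$ and $|z_i'F_{-i}|\le o_i\tau_{-i}$. Moreover $|z_i'x_{-i}|\le|z_i'\delta_{-i}|+(|x_{-i}|+|\delta_{-i}|)|z_i'\theta_0|$. Therefore
\begin{equation}\label{cross}
|z_i'M_{-i}x_{-i}|+|z_i'F_{-i}|\le C\sqrt{\tau_{-i}D_{-i}}\;\omega_i .
\end{equation}
By (\ref{null}),
$$z_i'Mx=a_i^2\tau_{-i}-o_i^2+z_i'M_{-i}x_{-i},\qquad z_i'F=a_i^4+z_i'F_{-i}.$$
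Using (\ref{loo}), (\ref{cross}) and $\sum o_i^2\le\min(\tau^2,\omega^2)\le\tau\omega$, we get
\begin{equation}\label{LA}
\cL g=\frac{\tau^2-\sum o_i^2}{D}+\sum_iz_i'(M_{-i}x_{-i}+F_{-i})\Big(\frac1D-\frac1{D_{-i}}\Big)\ge\frac{\tau^2-C\tau\omega}{D}.
\end{equation}
Since $2a_i^2\tau_{-i}+a_i^4\le\tau^2$, the same relations give
\begin{equation}\label{QA}
|g|^2=\frac{|Mx|^2+\sum a_i^2z_i'(2Mx+F)}{D^2}\le\frac{\tau^2|x|^2+\tau^3+C\tau D\omega}{D^2}\le\frac{2\tau^2+C\tau\omega}{D}.
\end{equation}

We improve (\ref{QA}) on the event $A=\{\nu\le\eta\sqrt{\tau D}\}$, where $\nu^2=\sum(z_j'x_{-j})^2$. As $Mx+F=\tau x-\sum z_j(z_j'x_{-j})$, on $A$ we have $|g|^2\le(1+3\eta)\tau^2/D$. Combining this with (\ref{id}), (\ref{om}), (\ref{LA}), (\ref{QA}) and Lemma \ref{l3},
$$\cG\big((1-\eta)\hat g_A\big)\ge\big[2\eta(1-\eta)-C(\sqrt h+q^{-1/4})\big]J+(1-5\eta)E[\tau^21_A/D].$$
The square bracket is positive if $C_*$ is large.

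For the last term we use $E[\tau^21_A/D]\ge(E[\tau1_A])^2/E[D]$. By independence $E\nu^2\le s^2(|\theta|^2+s^2)/q$. By (\ref{cmp}) and concavity $E[\tau/D]\le Cs^2/(|\theta|^2+s^2)$. Outside $A$ we have $\tau\le\eta^{-1}\nu\sqrt{\tau/D}$, so
$$E[\tau1_A]\ge s^2\big(1-C\eta^{-1}q^{-1/2}\big).$$
Finally $D\le|x|^2+2|\theta'\delta|+\big||\delta|^2-\tau\big|$ and $E(|\delta|^2-\tau)^2\le2\tr\Sigma^2\le2s^4/q$. Hence
$$E[D]\le(1+Cq^{-1/2})(|\theta|^2+s^2).$$
As $q^{-1/2}\le\eta^2/C_*^2$, for large $C_*$ we obtain $E[\tau^21_A/D]\ge(1-\eta)s^4/(|\theta|^2+s^2)$. $\Box$

Let us now allow any $p\ge3$ and any variances. For a positive semidefinite matrix $N$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and trace $t$, put
$$\Gamma_1(N)=t^2-\|N\|^2-2\lambda_1(t-\lambda_1)=2\sum_{2\le j<k}\lambda_j\lambda_k .$$
For any symmetric $N$ put
$$\Gamma_2(N)=\|N\|^2-\sum_jh_j(u_j'Nu_j)^2=\sum_j|(I_p-u_ju_j')Nw_j|^2 .$$
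Let $\Gamma=\Gamma_1+\Gamma_2$. On the positive semidefinite matrices of trace $t$, the functions $\Gamma_1$ and $\Gamma_2$ are nonnegative and Lipschitz, with constants $4t$ and $2t$.

The \emph{spectral gap} of the design is
$$\gamma(V)=\min\{\Gamma_2(N):\ N=N',\ \tr N=0,\ \|N\|=1\}\in[0,1].$$
We have $\Gamma_2(N)=0$ exactly when every $w_j$ is an eigenvector of $N$. So $\gamma(V)=0$ exactly when the rows of $V$ lie in the union of two complementary proper subspaces. After a change of parameters, (\ref{model}) then consists of two separate regressions. Otherwise we call $V$ \emph{irreducible}.

\begin{lem}\label{l4}
Let $D=|x|^2+K^2\tau$ with $K\ge3$, and $D^*=D+\|U\|^2$. With $C_K$ depending only on $K$,
$$\cL\Big(\frac{Mx}{D}+\frac{U[S]}{D^*}\Big)\ge\frac1D\Big(\Gamma(S)-\frac{10}K\tau Z^2-C_KZ\sqrt{\tau m_4}\Big).$$
\end{lem}
\pf By (\ref{null}),
$$\cL(Mx/D)=\frac{\tr(SM)}D+\sum_iz_i'M_{-i}x_{-i}\Big(\frac1D-\frac1{D_{-i}}\Big).$$
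We show that the $i$-th summand is
$$-2(z_i'Mx)(z_i'x)/D^2+O(a_i^3\sqrt\tau/D),$$
with a constant depending on $K$. If $a_i^2>\tau/2$, both the summand and the main term are $O(a_i^2\tau/D)$ by (\ref{loo}), which is enough. If $a_i^2\le\tau/2$, then $D_{-i}\ge D/8$ and $D-D_{-i}=2z_i'x+O(a_i^2)$. In this case we multiply the expansions
$$z_i'M_{-i}x_{-i}=z_i'Mx+O(a_i^2\tau),\qquad \frac1D-\frac1{D_{-i}}=\frac{-2z_i'x+O(a_i^2)}{D^2}.$$

The main terms add up to $-2x'SMx/D^2$. If $\lambda_j$ are the eigenvalues of $S$, the largest eigenvalue of $SM$ is $\lambda_1(\tau-\lambda_1)$, because $\lambda_1+\lambda_j\le\tau$ for $j>1$. Thus
$$\cL(Mx/D)\ge\big(\Gamma_1(S)-C_K\tau\sqrt{m_4}\big)/D .$$

By (\ref{Ui}), $\sum\epsilon_iz_i'U_i[S]=\Gamma_2(S)$. Therefore
\begin{equation}\label{LU}
\cL\Big(\frac{U[S]}{D^*}\Big)=\frac{\Gamma_2(S)}{D^*}+\sum_iz_i'\,U_{-i}\Big[\frac S{D^*}-\frac{S_{-i}}{D^*_{-i}}\Big].
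\end{equation}
Since $\Gamma_2(S)\le\tau^2$ and $D\ge K^2\tau$, the first term is at least $(\Gamma_2(S)-\tau Z^2/K^2)/D$.

Put $y_i^2=|x_{-i}|^2+\|U_{-i}\|^2$, so that $D^*_{-i}=y_i^2+K^2\tau_{-i}$. Then $|D^*-D^*_{-i}|\le6a_iy_i+2K^2a_i^2$, and
$$\Big\|\frac S{D^*}-\frac{S_{-i}}{D^*_{-i}}\Big\|\le\frac{a_i^2}{D^*}+\frac{\tau_{-i}|D^*-D^*_{-i}|}{D^*D^*_{-i}}\le\frac{3a_i^2+3a_i\sqrt\tau/K}{D}.$$
As $\|U_{-i}\|\le3Z$, the sum in (\ref{LU}) is at most $9Z(m_3+\tau^{3/2}/K)/D$ in absolute value. Adding the bounds proves the lemma. $\Box$

The term in $m_4$ measures the failure of the normal approximation, and it need not be small. The next lemma shows that $G$ gains an arbitrarily large multiple of $m_4$, at a cost which does not grow with that multiple.

\begin{lem}\label{l5}
Let $\Lambda\ge1$, $R=16\Lambda\exp(256\Lambda^4)$ and $D_1=|x|^2+\tau$. For all $x$ and $z$,
$$\cL G=\sum_iz_i'\big[G(x,z)-G(x-z_i,z_{-i})\big]\ge\frac{\Lambda m_4-1154\,\tau^2}{D_1}.$$
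\end{lem}
\pf By continuity we can assume $x\ne0$ and $\tau>0$. Order the indices so that $a_1\ge a_2\ge\cdots$. Put
$$\chi=\frac{(R-1)\tau}{|x|^2+R\tau}\le1,\qquad\mbox{so that}\quad\int_1^R\frac{dk}{(|x|^2+k\tau)^2}=\frac{\chi}{\tau D_1}.$$

We first vary $z$ with $x$ fixed. For $b>0$ let $t=b+\tau$, $t_i=t-a_i^2$, $y_i=a_i/(t+a_i^2)$ and
$$f_b(z)=\sum_j\frac{a_j^2z_j}{b+\tau+a_j^2},\qquad \Delta_b=\sum_iz_i'\big[f_b(z)-f_b(z_{-i})\big].$$
Since $z_i'z_j\le a_ia_j$,
$$\Delta_b=\sum_i\frac{a_i^4}{t+a_i^2}-\sum_{i\ne j}\frac{a_i^2a_j^2\,z_i'z_j}{(t+a_j^2)(t_i+a_j^2)}\ge\sum_ia_i^3y_i-\sum_{i\ne j}\frac{a_i^3a_j^2y_j}{t_i+a_j^2}.$$
We multiply $a_i^3y_i$ by
$$1=\frac b{t_i}+\sum_{j\ne i}\Big[\frac{a_j^2}{t_i+a_j^2}+\frac{a_j^4}{t_i(t_i+a_j^2)}\Big]$$
and group the terms in pairs. The result is
$$\Delta_b\ge\sum_i\frac{a_i^3y_i}{t_i}\Big[b+\sum_{j\ne i}\frac{a_j^4}{t_i+a_j^2}\Big]+\sum_{i<j}a_i^2a_j^2(y_i-y_j)\Big[\frac{a_i}{t_i+a_j^2}-\frac{a_j}{t_j+a_i^2}\Big].$$
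For $i<j$ the last bracket is at least $(a_i-a_j)/(2t_i)$. Moreover
$$y_i-y_j=\frac{(a_i-a_j)(t-a_ia_j)}{(t+a_i^2)(t+a_j^2)}\ge\frac{a_i-a_j}{8t},\qquad y_i\ge\frac{a_i}{2t}.$$
So all terms are nonnegative. The terms containing the factor $b$ give $\Delta_b\ge bm_4/(2t^2)$. The terms with $i=1$ give
$$\Delta_b\ge\frac{a_1^4}{16t^2t_1}\Big[a_1^2b+\sum_{j>1}a_j^2\big(a_j^2+(a_1-a_j)^2\big)\Big]\ge\frac{a_1^6}{32t^2}.$$

By (\ref{G}), $G=\int_1^Rf_b\,dk/k$ with $b=|x|^2/k$, and $t\le2\tau$ when $k\ge D_1/\tau$. Integrating the average of the two bounds on $\Delta_b$, we obtain
\begin{equation}\label{zpart}
\sum_iz_i'\big[G(x,z)-G(x,z_{-i})\big]\ge\frac{\chi m_4}{4\tau}\,\frac{|x|^2}{D_1}+\frac{a_1^6}{256\tau^2}\log_+\frac{R\tau}{D_1}.
\end{equation}
The first term on the right is at least $\chi m_4/(4\tau)-\tau^2/D_1$.

We now vary $x$. Differentiating (\ref{G}),
$$\|\nabla_xG(x,z)\|_{op}\le\frac{2|x|m_3\chi}{\tau D_1}\le2\,\frac{\sqrt{m_4}}\tau\cdot\chi\sqrt{\tau/D_1}.$$
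We need this bound at $(\bar x,z_{-i})$, with $\bar x$ between $x$ and $x-z_i$. Removing $z_i$ at most doubles $\sqrt{m_4}/\tau$. This is clear if $a_i^2\le\tau/2$. Otherwise the ratio exceeds $1/2$ before the removal, and it is always at most $1$. The factor $\chi\sqrt{\tau/D_1}$ is increasing in $\tau$. It grows by a factor at most $3^{3/2}<6$ when $x$ moves by at most $\sqrt\tau$. Therefore
\begin{equation}\label{xpart}
\sum_i\big|z_i'[G(x,z_{-i})-G(x-z_i,z_{-i})]\big|\le24\chi\sqrt{\frac{m_4\tau}{D_1}}\le\frac{\chi m_4}{8\tau}+1152\frac{\tau^2}{D_1}.
\end{equation}

From (\ref{zpart}) and (\ref{xpart}),
$$\cL G\ge\frac{\chi m_4}{8\tau}+\frac{a_1^6}{256\tau^2}\log_+\frac{R\tau}{D_1}-1153\frac{\tau^2}{D_1}.$$
If $\Lambda m_4\le\tau^2$ the claim follows at once. If $D_1\ge16\Lambda\tau$, then $\tau/\chi=D_1/(R-1)+\tau\le D_1/(8\Lambda)$, so the first term is at least $\Lambda m_4/D_1$. In the remaining case $a_1^2\ge m_4/\tau>\tau/\Lambda$ and the logarithm exceeds $256\Lambda^4$. The second term is then at least $\Lambda\tau\ge\Lambda m_4/D_1$. $\Box$

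We can now prove the main result.

\begin{teo}\label{t2}
For every $\kappa\in(0,1]$ there are positive constants $K,R,\beta,\alpha,h_0,c$, depending only on $\kappa$, with the following property. Let $p\ge3$ and $h\le h_0$. Let the errors be independent, with zero mean, finite variances and $s>0$. Assume either

(i) $\min_i\sigma_i^2\ge\kappa\max_i\sigma_i^2$, with no further condition on $V$; or

(ii) $\gamma(V)\ge\kappa$, with no further condition on the variances.

\noindent Then for every $\xi$
$$\cG(\alpha\hat g_B)\ge c\,\frac{s^4}{|V\xi|^2+s^2}.$$
In particular the estimator $\xi_D=\xi_{LS}-\alpha c_1^{-2}(V'V)^{1/2}\hat g_B$ satisfies (\ref{main}).
\end{teo}
\pf We first check that
\begin{equation}\label{gam}
\Gamma(\Sigma)\ge\kappa_0s^4,\qquad \kappa_0=\kappa^2/1296 .
\end{equation}
For $p\ge3$ we have $\Gamma_1(I_p/p)=(p-1)(p-2)/p^2\ge2/9$. Under (i) every eigenvalue of $\Sigma$ is at least $\kappa s^2/p$, so $\Gamma_1(\Sigma)\ge2\kappa^2s^4/9$. Under (ii) let $N=\Sigma-s^2I_p/p$. If $\|N\|\le s^2/36$, the Lipschitz bound gives $\Gamma_1(\Sigma)\ge s^4/9$. Otherwise $\Gamma_2(\Sigma)=\Gamma_2(N)\ge\kappa s^4/1296$. This proves (\ref{gam}).

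By homogeneity and the Lipschitz bounds, $\Gamma(S)\ge\kappa_0\tau^2-6\tau\|S-\tau\Sigma/s^2\|$. We take expectations in Lemma \ref{l4} and use Lemma \ref{l2}(a), (c) and the Cauchy--Schwarz inequality. This gives
$$E\,\cL\Big(\frac{Mx}D+\frac{U[S]}{D^*}\Big)\ge\Big(\kappa_0-C\mu-\frac CK\Big)J-C\mu^{-3}J_4-C_K\sqrt{JJ_4},$$
where $C$ is absolute. Fix $\mu$ and $K$ so that $C\mu+C/K\le\kappa_0/4$. The right side is then at least $\kappa_0J/2-C_2J_4$, with $C_2\ge1$ depending only on $\kappa$.

Next choose
$$\beta=\frac{\kappa_0}{4\cdot1154\,K^2},\qquad \Lambda=C_2/\beta,$$
and $R$ as in Lemma \ref{l5}. Since $D_1\le D\le K^2D_1$, that lemma gives $\beta E[\cL G]\ge C_2J_4-\kappa_0J/4$. By (\ref{id}),
$$E[\delta'g_B]\ge\kappa_0J/4 .$$

Let $C_3$ be the constant of Lemma \ref{l3} for these $K,R,\beta$. Put $\alpha=\kappa_0/(8C_3)$ and $h_0=\min(1/6,\alpha^2)$. Then $E[\delta'\hat g_B]\ge\kappa_0J/8$ and $E|\hat g_B|^2\le C_3J$. Hence
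$$\cG(\alpha\hat g_B)\ge\alpha\kappa_0J/8 .$$
By Lemma \ref{l2}(a), $J\ge s^4/\big(CK^2(|\theta|^2+s^2)\big)$. Proposition \ref{p1} gives the last claim. $\Box$

\noindent\underline{Remark 1} The quantity $s^4/(|V\xi|^2+s^2)$ is the prediction gain of the best multiple of $\xi_{LS}$, which can be computed only if $|V\xi|/s$ is known. Theorem \ref{t2} recovers a fixed fraction of it, and Theorem \ref{t1} nearly all of it. The fraction cannot exceed one, as $\xi=0$ shows. The constants $h_0$ and $c$ produced by the proof of Theorem \ref{t2} are extremely small. That theorem establishes inadmissibility and does not provide a practical tuning.

\noindent\underline{Remark 2} The numbers $h$ and $\gamma(V)$ depend only on the range of $V$, so the conditioning does not enter the hypotheses. It does affect the size of the bound (\ref{main}) relative to $MSE_{LS}$. For polynomial regression of fixed degree at least two on equispaced points, and for two or more fixed undamped sinusoids, $h=O(1/n)$. Case (i) then applies for all large $n$. Damped exponentials, which also appear in the experiments of \cite{BL}, need not have small leverages.

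\noindent\underline{Remark 3} Let $p\ge3$ be fixed, and let the rows of $V$ be drawn independently from a law with finite nonsingular second moment matrix. Suppose this law is not carried by the union of two complementary proper subspaces. Almost surely $h\to0$ and, by the strong law of large numbers, $\gamma(V)$ has a positive limit. So for almost every such sequence of designs and all large $n$, least squares is inadmissible in the model of independent zero mean errors with finite variances.

\noindent\underline{Remark 4} As in \cite{BL}, the noise can be given as $\epsilon=V_e\zeta$ in a known basis $V_e$. If the coefficients $\zeta_i$ are independent, the theorems apply to the data $V_e^{-1}d$, with the hypotheses imposed on $V_e^{-1}V$ and $\zeta$. The estimator dominated is then least squares in the transformed model, which is $\xi_{LS}$ when $V_e$ is orthogonal.

\section{Cases where no improvement exists}

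For $p\le2$ least squares is admissible under Gaussian noise \cite{St,JS}, so (\ref{main}) cannot hold. The next proposition shows that independence, the bound on the leverages and the condition on $\gamma(V)$ in (ii) cannot be omitted either. The argument for its last part is the stepwise Bayes argument of \cite{MGV}.

\begin{prop}\label{p2}
Suppose that an estimator has mean square error at most $MSE_{LS}$ for all $\xi$ and all zero mean, finite variance noises in one of the following classes. Then it is identically equal to $\xi_{LS}$.

(a) $V$ is arbitrary and the errors are uncorrelated with a common positive variance.

(b) $V$ consists of the first $p$ columns of $I_n$ and the errors are independent and identically distributed.

(c) Every row of $V$ is a coordinate vector (a one-way layout, with any numbers of replicates) and the errors are independent with arbitrary variances $\sigma_i^2\ge0$.
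\end{prop}
\pf Write the estimator as $\xi_{LS}+f(d)$. The hypothesis is
\begin{equation}\label{neg}
E\big[2(\xi_{LS}-\xi)'f(d)+|f(d)|^2\big]\le0 .
\end{equation}

(a) Take noises which are zero with probability $1/2$ and whose variance tends to zero. Then $|f(V\xi)|^2/2\le MSE_{LS}\to0$, so $f$ vanishes on the range of $V$. Let $r\ne0$ be orthogonal to this range. Complete $r/|r|$ to an orthonormal basis $b_1,\dots,b_n$ whose elements lie in the range or in its orthogonal complement. Let $\epsilon$ be uniform on the points $\pm|r|b_k$. Its covariance is a multiple of $I_n$. At each of these points either $f(d)$ or $\xi_{LS}-\xi$ is zero. So (\ref{neg}) gives $E|f(d)|^2=0$, and $f(V\xi+r)=0$.

(b) Write $d=(x,r)$ with $x\in\R^p$. We use induction on the number $k$ of nonzero entries of $r$. Let each error be zero with probability $1-t$, and otherwise uniform on a finite symmetric set of nonzero numbers. By induction only samples with at least $k$ nonzero entries in $r$ contribute to (\ref{neg}). As $t\to0$, the terms of order $t^k$ have $x=\xi$. Their sum is a positive combination of the values $|f(\xi,r)|^2$, which must therefore vanish. The finite set and $\xi$ were arbitrary.

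(c) Let $A_j$ be the set of values observed in group $j$. We use induction on the total size of these sets. Let the observations of group $j$ be independent with probabilities $\pi_j(a)$, $a\in A_j$, so that $\xi_j=\sum_aa\,\pi_j(a)$. By induction $f$ vanishes on the samples which miss one of the values. For every other sample the likelihood is integrable against $\prod_{j,a}\pi_j(a)^{-1}d\pi$. After normalization it gives a product of Dirichlet laws, under which the mean of $\xi$ is $\xi_{LS}$. Integrating (\ref{neg}) thus removes the linear term and leaves a positive combination of the values $|f(d)|^2$. $\Box$

\section{Conclusions}

Second order information on the noise is by itself never enough to dominate least squares for all parameters and noise levels. Adding independence is enough, when there are at least three parameters, the leverages are small, and either the variances are comparable or the design is irreducible. The admissible size of the leverages depends on the variance ratio or on the spectral gap. No symmetry, higher moment or knowledge of the noise level is needed. The largest leverage for which domination remains possible is not determined here.

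\end{document}
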